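# The Source–Target Trade-off in High-Dimensional Differential Network Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating the changes between two dependence networks is hard when (1) both networks are dense and (2) one of them, the target, is observed only a few times. This paper determines how much data from the other network, the source, is then required. We observe $n_0$ target samples and $n_1\ge n_0$ source samples from two well-conditioned $p$-dimensional Gaussian distributions whose precision matrices differ in $s$ entries, with $p^{\Omega(1)}\le s\le p$. The classical estimating equation for this difference is underdetermined when $n_0n_1\ll s$. We give a polynomial-time estimator, termed Chain-Diff, that works polynomially far below this threshold. For any fixed $\varepsilon$, it attains squared error $\varepsilon$ per changed entry from $O(\varepsilon^{-1}\log p)$ target samples and $s^{1-c/\log(1/\varepsilon)}$ source samples. We prove that this exponent is optimal up to the value of $c$. We also characterize consistency: the minimax error vanishes if and only if $n_0\gg\log p$ and either $n_0n_1\gg s\log p$ or $n_1\ge s^{1-o(1)}$. Finally, we derive the corresponding bounds for detecting the changed edges.

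## 1 Introduction

Graphical models describe the conditional dependence among many variables, and they are often fitted to two related populations. Data from one population (the *source*) may be easy to collect, while data from the other (the *target*) are rare. A common tumor type and a rare subtype are an example. Before reusing anything learned on the source, one needs to know which dependencies have changed. For Gaussian data, the changes are the nonzero entries of the difference of the two precision matrices, called the *differential network*. It can be sparse even when both networks are too dense to be estimated.

Several methods estimate this difference directly. Zhao, Cai and Li (2014) propose a constrained $\ell_1$ estimator and analyze it under a coherence condition. Yuan et al. (2017) introduce the penalized D-trace loss and study it under an irrepresentability condition. Liu et al. (2017) prove support consistency of a density-ratio method when both sample sizes are at least of order $s^2\log p$. Cai and Zhang (2021) obtain squared Frobenius error of order $s\log p/n$ for two samples of comparable size $n\gtrsim s\log p$ and a difference of bounded Frobenius norm. Zhao, Ma and Kolar (2024) use differential networks for transfer learning and derive a minimax rate when the difference has bounded $\ell_1$ norm.

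Each of these guarantees either bounds a norm of the difference by a constant, which allows only $O(1)$ changes of a fixed size, or requires the smaller sample to grow polynomially with $s$. They leave open how far source data can replace target data, and how much source data is needed to do so. We answer both questions.

### 1.1 High-dimensional differential networks

Let $\Sigma_0$ and $\Sigma_1$ be the target and source covariance matrices, and let $\Delta=\Sigma_0^{-1}-\Sigma_1^{-1}$. Most of the methods above substitute sample covariance matrices into the identity of Zhao, Cai and Li (2014),
$$\Sigma_1\Delta\Sigma_0=\Sigma_1-\Sigma_0. \tag{1}$$
The map $D\mapsto\widehat\Sigma_1D\widehat\Sigma_0$ has rank at most $n_0n_1$. If $\Delta$ has $s$ nonzero entries and $n_0n_1<s/2$, this map is singular even on the symmetric matrices with the correct support. With a target sample of logarithmic size, (1) therefore calls for a nearly linear number of source samples.

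Our contributions are the following.

1. We show that a polynomially sublinear source sample suffices for any fixed accuracy, even when $n_0=O(\log p)$. The estimator runs in polynomial time. It needs no coherence or irrepresentability condition and no sparsity of the individual networks.
2. We prove a minimax lower bound for arbitrarily unbalanced samples. It shows that the sublinear exponent has the optimal form. Together with a sharp analysis of (1), it gives a necessary and sufficient condition for consistency.

The closest technique is that of Kong and Valiant (2018), which builds on Kong and Valiant (2017). They estimate one scalar, the residual variance of a regression, from a sublinear sample. To do so they replace a matrix inverse by a polynomial and estimate each monomial without bias. This device and the shape $1-1/\log(1/\varepsilon)$ of the exponent are theirs. Here the polynomial is evaluated at the unknown matrix itself, so we need an approximation that keeps the problem strongly convex. Our lower bound follows the moment-matching principle (see, e.g., Cai and Low, 2011), but it must hide a change from two samples of very different sizes at once.

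## 2 Differential Network Estimation with Unbalanced Samples

**Notations:** For a matrix $A$, $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms, $|A|_0$ counts the nonzero entries, and $|A|_1$ sums their absolute values. We write $\mathrm{sym}(A)=(A+A^\top)/2$ and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. For a vector, $\|x\|$ is the Euclidean norm, and $e_i$ is a coordinate vector. For a random variable, $\|\xi\|_{L^q}=(E|\xi|^q)^{1/q}$. Positive constants $C,c$ depend only on $M$ and $\nu$ in conditions C2–C3 below and may change between occurrences. Constants $C_k,c_k,s_k$ may also depend on an integer $k$.

### 2.1 Pair-Diff and Chain-Diff

Both estimators are proximal gradient methods on the convex set
$$\mathcal D=\{D=D^\top:\ \|D\|\le M,\ \|D\|_F\le M\sqrt s\}.$$
They start at $D_0=0$. Given a symmetric matrix $\widehat F_t$ computed from the data, they update
$$D_t=\underset{D\in\mathcal D}{\arg\min}\Big\{\langle\widehat F_t,D\rangle+\frac L2\|D-D_{t-1}\|_F^2+\lambda_t|D|_1\Big\}. \tag{2}$$

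**Pair-Diff** is our baseline and uses (1). It takes $L=M^2$ and the D-trace gradient of Yuan et al. (2017),
$$\widehat F_t=\mathrm{sym}\big(\widehat\Sigma_{1,t}D_{t-1}\widehat\Sigma_{0,t}\big)-\widehat\Sigma_{1,t}+\widehat\Sigma_{0,t}.$$
The two sample covariance matrices come from fresh batches. The batch sizes grow geometrically, as in Friedlander and Schmidt (2012), and are specified in the appendix.

**Chain-Diff** never multiplies a target matrix by a source matrix. It starts from the identity
$$\Sigma_0=\Sigma_1^{1/2}\big(I+\Sigma_1^{1/2}\Delta\Sigma_1^{1/2}\big)^{-1}\Sigma_1^{1/2}, \tag{3}$$
whose right side involves only $\Delta$ and the source. Fix an integer $k\ge3$, and put $r=\lfloor(k-1)/2\rfloor$ and $M_1=1+M^2$. We replace the inverse in (3) by the polynomial
$$g(t)=1-\frac1{M_1^2}\int_1^t\sum_{i=0}^{r-1}\Big(1-\frac{u^2}{M_1^2}\Big)^i\,du,\qquad\text{and write}\quad g(1+x)=\sum_{l=0}^{2r-1}a_lx^l.$$
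The truncated geometric series is a standard approximation tool (e.g., Childs, Kothari and Somma, 2017). We apply it to the derivative of $1/t$, which makes $g$ strictly decreasing on all of $[-M_1,M_1]$. We therefore never need to enforce $\Sigma_1^{-1}+D\succ0$, a constraint that involves the unknown $\Sigma_1$. The right side of (3) is replaced by $\mathcal G(\Delta)$, where
$$\mathcal G(D)=\Sigma_1^{1/2}\,g\big(I+\Sigma_1^{1/2}D\Sigma_1^{1/2}\big)\,\Sigma_1^{1/2}=\sum_{l=0}^{2r-1}a_l\,\Sigma_1(D\Sigma_1)^l.$$
A chain of independent source batches estimates each term without bias.

> **Algorithm 1: Chain-Diff**
>
> **Input:** the two samples, $k\ge3$ and $\lambda>0$.
>
> Compute $\widehat\Sigma_0$ from the whole target sample. Split the source sample into $k^3$ batches of size $\lfloor n_1/k^3\rfloor$. Set $D_0=0$.
>
> **For** $t=1,\dots,k^2$:
>
> 1. Compute sample covariance matrices $\widehat\Sigma^{(0)},\dots,\widehat\Sigma^{(2r-1)}$ from unused source batches.
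> 2. Set $\widehat{\mathcal G}_t=\mathrm{sym}\sum_{l=0}^{2r-1}a_l\,\widehat\Sigma^{(0)}D_{t-1}\widehat\Sigma^{(1)}\cdots D_{t-1}\widehat\Sigma^{(l)}$.
> 3. Apply (2) with $\widehat F_t=\widehat\Sigma_0-\widehat{\mathcal G}_t$, $L=k$ and $\lambda_t=\lambda$.
>
> **Output:** $\widehat\Delta=D_{k^2}$.

### 2.2 Theoretical properties of the estimators

We impose the following conditions.

- C1. The two samples are independent. They consist of $n_0$ i.i.d. draws from $N(0,\Sigma_0)$ and $n_1\ge n_0$ i.i.d. draws from $N(0,\Sigma_1)$, in dimension $p\ge2$.
- C2. The eigenvalues of $\Sigma_0$ and $\Sigma_1$ lie in $[1/M,M]$ for a fixed $M\ge3$.
- C3. $|\Delta|_0\le s$, where $p^\nu\le s\le p$ for a fixed $\nu\in(0,1]$.

The ordering in C1 loses no generality, because the problem is symmetric in the two populations. Condition C2 allows both networks to be fully dense. Condition C3 allows polynomially many changes, each of constant size.

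Let $\Theta(s)$ be the set of pairs $(\Sigma_0,\Sigma_1)$ satisfying C2–C3. We measure the error per changed entry by
$$\mathcal R(\widehat\Delta)=\sup_{\Theta(s)}\frac1sE\|\widehat\Delta-\Delta\|_F^2,\qquad\mathcal R^*=\inf_{\widehat\Delta}\mathcal R(\widehat\Delta).$$
Since $\|\Delta\|\le M$ and $\Delta$ has at most $s$ nonzero entries, $\Delta\in\mathcal D$. Every estimator with values in $\mathcal D$ thus has risk at most $4M^2$.

**Theorem 1 (Error bound of Pair-Diff).** *Under C1–C3, Pair-Diff satisfies*
$$\mathcal R(\widehat\Delta)\le C\Big(\frac{\log p}{n_0}+\frac{s\log p}{n_0n_1}\Big).$$

The first term is unavoidable even when the source distribution is known. The second term reflects the rank obstruction of Section 1.1. The next theorem replaces it by a term that does not involve $n_0$.

**Theorem 2 (Error bound of Chain-Diff).** *Assume C1–C3. Let $k\ge3$, $s\ge s_k$ and $n_1\ge s^{1-1/k}$. With $\lambda=C_0(\sqrt{\log p/n_0}+e^{-c_0k})$ for suitable constants $C_0,c_0$, Chain-Diff satisfies*
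$$\mathcal R(\widehat\Delta)\le C\Big(\frac{\log p}{n_0}+e^{-ck}\Big).$$

We make two remarks. First, $C$ and $c$ do not depend on $k$. Any fixed accuracy is therefore reached with $n_0=O(\log p)$ and a product $n_0n_1$ that is polynomially smaller than $s$. Second, the required source size is governed by $s$ rather than $p$, although the source network has order $p^2$ free parameters.

## 3 The Source–Target Trade-off

**Theorem 3 (Minimax lower bounds).** *Assume C1–C3.*

*(a) If $s\ge C$, then $\mathcal R^*\ge c\min\{1,\log p/n_0\}$, even when $\Sigma_1$ is known.*

*(b) If $k\ge2$, $s\ge s_k$ and $n_1\le s^{1-1/k}$, then*
$$\mathcal R^*\ge\min\Big\{e^{-Ck},\ c_k\,\frac{s\log p}{n_0n_1}\Big\}.$$

For part (b), we attach to each of many variables a path of $k$ random directions. Coupling the far ends of two paths changes the source covariance in a way that only long chains of source samples can reveal. The coupling also creates a target correlation of size $e^{-O(k)}$ between the two variables. We cancel that correlation exactly by adding an edge to $\Delta$. The edge is then hard to detect from either sample.

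Theorems 1–3 give the following picture for $n_1=s^a$ and $n_0=s^b$, with fixed $0<b\le a$ and large $s$.

| Regime | Minimax risk $\mathcal R^*$ | Upper bound attained by |
|---|---|---|
| $a\ge1$ | of order $\log p/n_0$ | Pair-Diff |
| $a<1$ and $a+b>1$ | of order $s\log p/(n_0n_1)$ | Pair-Diff |
| $a+b\le1$ | between $e^{-C/(1-a)}$ and $Ce^{-c/(1-a)}$ | Chain-Diff |

The constants in the second row may depend on $a$. In the third row the risk stays bounded away from zero, but it is exponentially small in $1/(1-a)$ whatever the value of $b$.

**Corollary 4 (Consistency).** *Along any sequence satisfying C1–C3 with $s\to\infty$, we have $\mathcal R^*\to0$ if and only if*
$$\frac{n_0}{\log p}\to\infty\qquad\text{and}\qquad\min\Big\{\frac{s\log p}{n_0n_1},\ \Big(1-\frac{\log n_1}{\log s}\Big)_+\Big\}\to0.$$

**Corollary 5 (Source sample complexity).** *Assume C1–C3 and fix $0<\varepsilon\le c$. Let $s\to\infty$, $n_0/\log p\to\infty$ and $n_0=s^{b+o(1)}$ with $0\le b<1/2$. The smallest $n_1$ for which $\mathcal R^*\le\varepsilon$ satisfies*
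$$s^{\,1-\max\{b,\ C/\log(1/\varepsilon)\}-o(1)}\ \le\ n_1\ \le\ s^{\,1-\max\{b,\ c/\log(1/\varepsilon)\}+o(1)}.$$

## 4 Detection of the Changed Edges

Let $\mathcal S$ be the support of $\Delta$. The entries outside $\mathcal S$ are those that the target shares with the source. Let $\Theta(s,\kappa)$ be the subset of $\Theta(s)$ on which every nonzero entry of $\Delta$ has absolute value at least $\kappa$.

**Corollary 6.** *Assume C1–C3, fix $\kappa,\delta\in(0,1/2)$, and let $s$ be sufficiently large.*

*(a) Suppose $n_0\ge C\log p/(\kappa^2\delta)$ and $n_1\ge s^{1-c/\log(1/(\kappa\delta))}$. Thresholding Chain-Diff at $\kappa/2$ gives a set $\widehat{\mathcal S}$ with $E|\widehat{\mathcal S}\triangle\mathcal S|\le\delta s$ uniformly over $\Theta(s,\kappa)$.*

*(b) Suppose $\kappa\le c$, $n_0n_1\le s$ and $n_1\le s^{1-C/\log(1/\kappa)}$. Every $\widehat{\mathcal S}$ satisfies*
$$\sup_{\Theta(s,\kappa)}E|\widehat{\mathcal S}\triangle\mathcal S|\ge cs/\log(1/\kappa).$$

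For example, 99% of $s$ changes of a fixed size can be located from logarithmically many target samples and $s^{1-\Omega(1)}$ source samples.

## 5 Broader Impact

Our results show that source data can replace target data in two ways. Pairing the two samples gives an error governed by the product $n_0n_1$. Chaining source samples gives an error governed by $\log n_1/\log s$. One of these two mechanisms is necessary for consistency.

Several questions remain. First, the constants multiplying $k$ in Theorems 2 and 3 do not match. Second, when $s^{1-o(1)}\le n_1\ll s$, we characterize consistency but determine the rate only up to a factor $s/n_1$. Third, Corollary 6(a) allows a small fraction of errors, and we do not know when exact recovery is possible with $n_0n_1\ll s$. Finally, the tuning uses $s$ and $M$, and the thresholds $s_k$ are large, so we make no claim about performance at moderate sample sizes.

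## Appendix: Technical Proofs

**Lemma 7 (Gaussian moment bounds).** *Let $G$ be a standard Gaussian vector, $A$ a matrix and $q\ge2$.*

1. *(Janson, 1997, Chapter 5.) A polynomial $f$ of degree $d$ satisfies $\|f(G)\|_{L^q}\le q^{d/2}\|f(G)\|_{L^2}$.*
2. *(Rudelson and Vershynin, 2013.) $\|G^\top AG-\mathrm{tr}A\|_{L^q}\le C(\sqrt q\|A\|_F+q\|A\|)$ for square $A$.*
3. *(Gaussian concentration.) $\big\|\|AG\|\big\|_{L^q}\le\|A\|_F+C\sqrt q\|A\|$.*

By part 2, a sample covariance matrix $\widehat\Sigma$ of $b\ge q$ draws from either population satisfies, for fixed $x,y$,
$$\|x^\top(\widehat\Sigma-\Sigma)y\|_{L^q}\le C\|x\|\|y\|\sqrt{q/b}. \tag{4}$$

The next lemma is a standard contraction argument for proximal gradient methods (cf. Agarwal, Negahban and Wainwright, 2012).

**Lemma 8.** *Let $\mathcal F$ be a smooth map on symmetric matrices. Suppose its derivative at each point of $\mathcal D$ is self-adjoint with spectrum in $[\mu,L]$, where $\mu>0$. Let $q=4\log p$, and suppose each entry of*
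$$\xi_t=\widehat F_t-\mathcal F(D_{t-1})+\mathcal F(\Delta)$$
*has $L^q$ norm at most $\lambda_t/e$. Then $\mathrm{err}_t=(E\|D_t-\Delta\|_F^2)^{1/2}$ satisfies*
$$\mathrm{err}_t\le(1-\mu/L)\,\mathrm{err}_{t-1}+3\lambda_t\sqrt s/L.$$

*Proof.* Put $E_t=D_t-\Delta$. Since $\Delta\in\mathcal D$, the optimality condition for (2) gives
$$\langle\widehat F_t+L(E_t-E_{t-1}),E_t\rangle\le\lambda_t(|\Delta|_1-|D_t|_1)\le\lambda_t\big(|(E_t)_{\mathcal S}|_1-|(E_t)_{\mathcal S^c}|_1\big).$$
Let $\xi_t^+$ have entries $(|\xi_{t,ij}|-\lambda_t)_+$. Then $|\langle\xi_t,E_t\rangle|\le\lambda_t|E_t|_1+\|\xi_t^+\|_F\|E_t\|_F$. The map $D\mapsto LD-\mathcal F(D)$ is $(L-\mu)$-Lipschitz on $\mathcal D$. Combining these facts yields
$$L\|E_t\|_F\le(L-\mu)\|E_{t-1}\|_F+2\lambda_t\sqrt s+\|\xi_t^+\|_F.$$
Finally, $E\|\xi_t^+\|_F^2\le\sum_{ij}E|\xi_{t,ij}|^q/\lambda_t^{q-2}\le p^2e^{-q}\lambda_t^2\le\lambda_t^2$. Minkowski's inequality completes the proof. $\blacksquare$

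Replacing $D_t$ by any point of $\mathcal D$ within Frobenius distance $\lambda_t/L$ only changes the constant 3 to 4. It therefore suffices to solve the convex program (2) approximately, which takes polynomial time.

### Proof of Theorem 1

Let $\psi^2=(\log p/n_0)(1+s/n_1)$ and $\gamma=(1-M^{-4})^{1/2}$. If $\psi>(1-\gamma)/8$, output zero. Otherwise take $T=\lfloor\log\psi/\log\gamma\rfloor$ steps, so that $\gamma^{T+1}\le\psi\le\gamma^T$. At step $t$, use
$$b_{i,t}=\lfloor(1-\gamma)\gamma^{T-t}n_i\rfloor$$
fresh samples from population $i$. These sizes sum to at most $n_i$. They are at least $q=4\log p$, because $(1-\gamma)\psi n_0\ge(1-\gamma)\log p/\psi\ge8\log p$.

Take $\mathcal F(D)=\mathrm{sym}(\Sigma_1D\Sigma_0)$, which is self-adjoint with spectrum in $[M^{-2},M^2]$. By (1), $\mathcal F(\Delta)=\Sigma_1-\Sigma_0$. Condition on $D=D_{t-1}$ and drop the index $t$. With $x=D\widehat\Sigma_1e_i$,
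$$e_i^\top(\widehat\Sigma_1D\widehat\Sigma_0-\Sigma_1D\Sigma_0)e_j=x^\top(\widehat\Sigma_0-\Sigma_0)e_j+e_i^\top(\widehat\Sigma_1-\Sigma_1)D\Sigma_0e_j.$$

Let $\chi=(\widehat\Sigma_1)_{ii}$, so that $\|\chi\|_{L^q}\le C$ by (4). Given the $i$-th coordinates of the source batch, $\widehat\Sigma_1e_i$ is Gaussian with mean $\chi\Sigma_1e_i/(\Sigma_1)_{ii}$ and covariance at most $(\chi/b_1)\Sigma_1$. Lemma 7(3) and $D\in\mathcal D$ give $\big\|\|x\|\big\|_{L^q}\le C\sqrt{1+s/b_1}$.

Apply (4) to the first term conditionally on the source batch. Apply it also to the second term and to the entries of $\widehat\Sigma_0-\Sigma_0$ and $\widehat\Sigma_1-\Sigma_1$. Each entry of $\xi_t$ then has $L^q$ norm at most
$$C\sqrt{\frac q{b_{0,t}}\Big(1+\frac s{b_{1,t}}\Big)}\le C\psi\gamma^{-(T-t)}.$$
Let $\lambda_t$ be $e$ times the right side. Lemma 8 applies with $1-\mu/L=\gamma^2$ and gives
$$\mathrm{err}_T\le\gamma^{2T}M\sqrt s+C\psi\sqrt s\sum_{t\le T}\gamma^{T-t}\le C\psi\sqrt s.\qquad\blacksquare$$

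### Proof of Theorem 2

Let $q=4\log p$. We may assume $n_0\ge q$, since the bound is trivial otherwise. We apply Lemma 8 to $\mathcal F=-\mathcal G$, for which
$$\xi_t=(\widehat\Sigma_0-\Sigma_0)+(\Sigma_0-\mathcal G(\Delta))-(\widehat{\mathcal G}_t-\mathcal G(D_{t-1})). \tag{5}$$

*Curvature.* For $D\in\mathcal D$, the matrix $X=I+\Sigma_1^{1/2}D\Sigma_1^{1/2}$ has spectrum in $[-M_1,M_1]$. On this interval, $M_1^{-2}\le-g'\le rM_1^{-2}$. In an eigenbasis of $X$, the derivative of $X\mapsto-g(X)$ multiplies each entry by a divided difference of $-g$, which lies in the same range. The derivative of $\mathcal F$ is this map composed on both sides with $E\mapsto\Sigma_1^{1/2}E\Sigma_1^{1/2}$. It is therefore self-adjoint with spectrum in $[\mu,k]$, where $\mu=M^{-2}M_1^{-2}$.

*Approximation error.* For $u>0$, summing the geometric series gives $u^{-2}+g'(u)=u^{-2}(1-u^2/M_1^2)^r$. Also $g(1)=1$. Hence, for $t\in[M^{-2},M^2]$,
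$$|g(t)-1/t|\le M^2(1-M^{-4}M_1^{-2})^r.$$
The matrix $I+\Sigma_1^{1/2}\Delta\Sigma_1^{1/2}=\Sigma_1^{1/2}\Sigma_0^{-1}\Sigma_1^{1/2}$ has spectrum in $[M^{-2},M^2]$. Since $r\ge k/4$, (3) gives
$$\|\Sigma_0-\mathcal G(\Delta)\|\le M^3e^{-c_0k},\qquad c_0=1/(4M^4M_1^2).$$

*Source noise.* Let $b=\lfloor n_1/k^3\rfloor$ and condition on $D=D_{t-1}$. For one source batch and fixed $A,x$, the Gaussian fourth-moment formula gives
$$E\|A(\widehat\Sigma-\Sigma_1)x\|^2=\frac{\mathrm{tr}(A\Sigma_1A^\top)\,x^\top\Sigma_1x+\|A\Sigma_1x\|^2}b\le\frac{2M^2}b\|A\|_F^2\|x\|^2. \tag{6}$$
In particular, $E\|D\widehat\Sigma x\|^2\le M^4(1+2s/b)\|x\|^2$. For $Y=e_i^\top\widehat\Sigma^{(0)}D\widehat\Sigma^{(1)}\cdots D\widehat\Sigma^{(l)}e_j$, telescoping gives
$$Y-EY=\sum_{u=0}^le_i^\top(\Sigma_1D)^u(\widehat\Sigma^{(u)}-\Sigma_1)\,D\widehat\Sigma^{(u+1)}\cdots D\widehat\Sigma^{(l)}e_j.$$
Apply (6) with the row vector $A=e_i^\top(\Sigma_1D)^u$, and use independence of the batches. The $u$-th term has second moment at most $2M^{4l+2}b^{-1}(1+2s/b)^{l-u}$.

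Since $l\le k-2$ and $b\ge c_ks^{1-1/k}$, we obtain $\mathrm{Var}(Y)\le C_ks^{-1/k}$. The variable $Y$ is a Gaussian polynomial of degree at most $2k$. By Lemma 7(1), each entry of the last term of (5) has $L^q$ norm at most $C_kq^ks^{-1/(2k)}$. This is at most $e^{-c_0k}$ for $s\ge s_k$, because $q\le(4/\nu)\log s$.

*Conclusion.* The first term of (5) is bounded by (4). Thus Lemma 8 applies when $C_0$ is large enough, and
$$\mathrm{err}_{k^2}\le(1-\mu/k)^{k^2}M\sqrt s+3\lambda\sqrt s/\mu\le\sqrt s\,\big(Me^{-\mu k}+3\lambda/\mu\big).\qquad\blacksquare$$

### Proof of Theorem 3

Both parts use the following Fano-type reduction. Fix $h$ *left* coordinates and $2h$ *right* coordinates. A *matching* $\pi$ is an injection from a subset of the left coordinates to the right coordinates. It is *full* if it is defined on all left coordinates. We write $\pi\setminus i$ for $\pi$ with the pair $(i,\pi(i))$ removed.

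**Lemma 9.** *For each matching $\pi$, let $\mathbb P_\pi$ be a mixture of data distributions over parameters in $\Theta(s)$ with a common difference $\Delta_\pi$. Suppose the left–right entries of $\Delta_\pi$ equal $\kappa_0>0$ at the pairs $(i,\pi(i))$ and vanish elsewhere. Suppose also that, for every full $\pi$, every left $i$ and every event $\mathcal E$,*
$$\mathbb P_{\pi\setminus i}(\mathcal E)\le3/h\quad\Longrightarrow\quad\mathbb P_\pi(\mathcal E)\le1/4. \tag{7}$$
*Then, in the worst case over these parameters, every $\widehat\Delta$ has $E\|\widehat\Delta-\Delta\|_F^2\ge h\kappa_0^2/4$, and every $\widehat{\mathcal S}$ has $E|\widehat{\mathcal S}\triangle\mathcal S|\ge h/2$.*

*Proof.* Condition (7) implies $\mathbb P_\pi(\mathcal E)\le1/4+(h/4)\mathbb P_{\pi\setminus i}(\mathcal E)$ for all $\mathcal E$. Draw a uniform full matching. Given $\pi\setminus i$, the value $\pi(i)$ is uniform over $h+1$ choices. For any guess $\widehat\pi(i)$, the events $\{\widehat\pi(i)=j\}$ are disjoint. The guess is therefore correct with probability at most $1/2$.

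Given $\widehat\Delta$, let $\widehat\pi(i)$ maximize $\widehat\Delta_{ij}$ over right coordinates $j$. A wrong guess forces squared error at least $\kappa_0^2/2$ in row $i$. Given $\widehat{\mathcal S}$, let $\widehat\pi(i)$ be the right neighbor of $i$ in $\widehat{\mathcal S}$ when it is unique, and arbitrary otherwise. A wrong guess forces a misclassified entry in row $i$. Sum over $i$. $\blacksquare$

**Part (a).** Take $h=\lfloor s/3\rfloor$, $\Sigma_1=I$ and
$$\Sigma_0^{-1}=I+\kappa_0\sum_i(e_ie_{\pi(i)}^\top+e_{\pi(i)}e_i^\top),\qquad\kappa_0=\min\{1/2,\ c\sqrt{\log s/n_0}\}.$$
Then $\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi\setminus i})\le2n_0\kappa_0^2$. If $\mathbb P_{\pi\setminus i}(\mathcal E)\le3/h$, data processing gives
$$\mathbb P_\pi(\mathcal E)\le\frac{2n_0\kappa_0^2+\log2}{\log(h/3)}\le\frac14$$
for small $c$ and large $s$. Lemma 9 and $\log s\ge\nu\log p$ prove (a).

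**Part (b).** By (a), we may assume $n_0\ge\log s$. Throughout, $s$ is large in terms of $k$.

**Step 1: one path and a coupled pair of paths.** Let $J$ be the tridiagonal matrix indexed by $0,\dots,k$, with diagonal entries $1$ and adjacent entries $1/8$. For $|\theta|\le1/8$, let $J_\theta=J+\theta e_ke_k^\top$. Its spectrum lies in $[5/8,11/8]$. Define
$$\varphi(\theta)=\big[(J_\theta^{-1}+I)^{-1}\big]_{00}=1-\big[(I+J_\theta)^{-1}\big]_{00},\qquad\ell(\theta)=\frac1{\varphi(0)}-\frac1{\varphi(\theta)}.$$
We have $5/13\le\varphi\le1$. Differentiation and Cramer's rule give
$$\varphi'(\theta)=\big[(I+J_\theta)^{-1}\big]_{0k}^2=8^{-2k}\det(I+J_\theta)^{-2}.$$
Since $1\le\det(I+J_\theta)\le3^{k+1}$, it follows that
$$24^{-2k-2}\le\ell'(\theta)\le1/8,\qquad|\ell(\theta)|\le1/64. \tag{8}$$
By the Sherman–Morrison formula,
$$\big[(J_\theta^{-1}+I+\ell(\theta)e_0e_0^\top)^{-1}\big]_{00}=\varphi(0)\quad\text{for all }\theta. \tag{9}$$

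Let $P_\pm$ be the projections of $\mathbb R^2$ onto the lines spanned by $(1,\pm1)^\top$. On the index set $\{0,\dots,k\}\times\{1,2\}$, define
$$A_{1,\theta}=J_\theta\otimes P_++J_{-\theta}\otimes P_-,\qquad A_{0,\theta}=\Big(A_{1,\theta}^{-1}+I+e_0e_0^\top\otimes\big(\ell(\theta)P_++\ell(-\theta)P_-\big)\Big)^{-1}.$$
We call the first component of an index its *depth*. The spectrum of $A_{1,\theta}$ lies in $[5/8,11/8]$, and that of $A_{0,\theta}$ lies in $[0.38,0.59]$. By (9), the depth-zero block of $A_{0,\theta}$ is $\varphi(0)I_2$ for every $\theta$. At $\theta=0$ the two paths are independent.

**Step 2: the prior.** Let $h=\lfloor s/(20k)\rfloor$ and fix $\theta_*\in(0,1/8]$. Besides the $3h$ left and right coordinates, reserve $\lfloor s/2\rfloor$ *core* coordinates. All remaining coordinates are independent standard Gaussians in both populations.

Draw a Haar-distributed orthonormal family of $3hk$ vectors in the core, and assign $k$ of them to each left or right coordinate $i$. The *path* of $i$ is $e_i$ followed by these $k$ vectors. Define $(\Sigma_1,\Sigma_0)$ to be block diagonal, with the following blocks:

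- $(A_{1,\theta_*},A_{0,\theta_*})$ on the two paths of each matched pair;
- $(J,(J^{-1}+I)^{-1})$ on each unmatched path;
- $(I/2,I/3)$ on the rest of the core.

Condition C2 holds. The difference $\Delta_\pi$ is the identity on the left, right and core coordinates, plus one $2\times2$ block for each matched pair. It does not depend on the random directions, and $|\Delta_\pi|_0\le s/2+5h\le s$. By (8), its nonzero left–right entries equal
$$\kappa_0=\tfrac12\big(\ell(\theta_*)-\ell(-\theta_*)\big)\ge24^{-2k-2}\theta_*. \tag{10}$$
Let $\mathbb P_\pi$ be the resulting mixture. It remains to verify (7).

**Step 3: reduction to one pair with Gaussian directions.** Fix a full $\pi$ and a left $i$. Condition on all paths except those of $i$ and $\pi(i)$. The orthogonal complement of the conditioned directions in the core has dimension $m=\lfloor s/2\rfloor-(3h-2)k\ge s/4$. Put
$$N=n_0+n_1,\qquad\omega=\sqrt{N/m}\le\sqrt8\,s^{-1/(2k)}.$$

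Let $U\in\mathbb R^{N\times2}$ hold the data on coordinates $i$ and $\pi(i)$. Let $Z\in\mathbb R^{N\times m}$ hold the data in a basis of this complement. The rest of the data is independent of $(U,Z)$ and has the same law under $\pi$ and $\pi\setminus i$.

Let $\Pi$ project onto the indices of positive depth. Let $V=(U,\Xi)$, with $\Xi\in\mathbb R^{N\times2k}$, have independent centered Gaussian rows. Their covariance is $A_{1,\theta}-\Pi/2$ on source rows and $A_{0,\theta}-\Pi/3$ on target rows. Let $\sigma$ be diagonal, with entries $2^{-1/2}$ on source rows and $3^{-1/2}$ on target rows. Then $(U,Z)$ can be represented by
$$Z=\sigma G+\Xi W^\top. \tag{11}$$
Here $G$ is standard Gaussian, $W\in\mathbb R^{m\times2k}$ has Haar orthonormal columns, and $V,G,W$ are independent. The parameter is $\theta=\theta_*$ under $\pi$ and $\theta=0$ under $\pi\setminus i$.

Let $\mathbb Q_\theta$ be the law of $(U,Z)$ in (11) when $W$ instead has i.i.d. $N(0,1/m)$ entries. Such a matrix equals $O\Gamma^{1/2}$, where $O$ is Haar and independent of $\Gamma=W^\top W$. By convexity, the Kullback–Leibler divergence between the two versions of (11) is at most
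$$\tfrac32E\|\Xi(\Gamma^{1/2}-I)\|_F^2\le3N\,E\|\Gamma-I\|_F^2\le C_k\omega^2.$$

Now average the indicator of an event $\mathcal E$ over the conditioned paths and the rest of the data. This gives one function $F(U,Z)\in[0,1]$. By Pinsker's inequality, $f(\theta)=E_{\mathbb Q_\theta}F$ satisfies
$$|\mathbb P_\pi(\mathcal E)-f(\theta_*)|\le C_k\omega,\qquad|\mathbb P_{\pi\setminus i}(\mathcal E)-f(0)|\le C_k\omega. \tag{12}$$

**Step 4: a formula for $f'$.** Stack the columns of $V$ into a vector $v$, and let $\mathbf K$ be its covariance. The $N\times N$ blocks $K_{\alpha\alpha'}$ of $\mathbf K$ are diagonal. A dot denotes differentiation in $\theta$. Step 1 gives three properties.

- K1. $I/25\preceq\mathbf K\preceq2I$ and $\|\dot{\mathbf K}\|\le C$.
- K2. $\dot K_{\alpha\alpha'}=0$ when both indices have depth zero.
- K3. On source rows, $K_{\alpha\alpha'}$ vanishes if the depths differ by more than one. On source rows, $\dot K_{\alpha\alpha'}$ vanishes unless both depths equal $k$.

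First consider $F=\exp(\langle\tau,U\rangle+\langle\zeta,Z\rangle)$ with purely imaginary $\tau$ and $\zeta$. Put $\mathcal T=\zeta\zeta^\top/m$, a real negative semidefinite matrix. Let $\mathbf T$ be block diagonal, with blocks $\mathcal T$ at positive depth and zero at depth zero. Stack $\tau$ and pad it with zeros to the length of $v$. Integrating out $G$ and $W$ gives
$$E[F\mid V]=e^{\langle\sigma\zeta,\sigma\zeta\rangle/2}\,\Psi(v),\qquad\Psi(v)=\exp\big(\tau^\top v+\tfrac12v^\top\mathbf Tv\big).$$

For $d\ge1$, define
$$y_d=\sum_{l=0}^{d-1}(\mathbf{TK})^l\tau+(\mathbf{TK})^{d-1}\mathbf Tv,\qquad\mathcal P_d=\sum_{l=0}^{2d-2}\mathrm{tr}\big(\dot{\mathbf K}(\mathbf{TK})^l\mathbf T\big)+y_d^\top\dot{\mathbf K}y_d.$$
We claim that
$$2\,\partial_\theta E\Psi=E[\mathcal P_d\Psi]\qquad\text{for every }d\ge1. \tag{13}$$

We have $\nabla\Psi=y_1\Psi$ and $\nabla^2\Psi=(\mathbf T+y_1y_1^\top)\Psi$. The case $d=1$ is thus the Gaussian identity $2\partial_\theta E\Psi=E\,\mathrm{tr}(\dot{\mathbf K}\nabla^2\Psi)$. For the induction step, Gaussian integration by parts gives
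$$E[v\Psi]=E[\mathbf Ky_1\Psi],\qquad E[vv^\top\Psi]=E\big[(\mathbf K+\mathbf{KTK}+\mathbf Ky_1y_1^\top\mathbf K)\Psi\big].$$
The coefficient of $v$ in $y_d$ is the symmetric matrix $(\mathbf{TK})^{d-1}\mathbf T$. Substituting $\mathbf Ky_1$ for $v$ turns $y_d$ into $y_{d+1}$. Hence
$$E[y_dy_d^\top\Psi]=E\Big[\big(y_{d+1}y_{d+1}^\top+(\mathbf{TK})^{2d-1}\mathbf T+(\mathbf{TK})^{2d}\mathbf T\big)\Psi\Big],$$
which proves (13).

Take $\mathcal P=\mathcal P_{k+1}$. It is a polynomial in $(\tau,\zeta)$ of degree at most $4k+4$. Its coefficients depend on $V$ only through $\Xi$, because $\mathbf T$ vanishes at depth zero. For the exponentials above, (13) reads
$$2\partial_\theta EF=E[\mathcal P(\partial_U,\partial_Z)F].$$

Given $(\Xi,W)$, the pair $(U,Z)$ has a Gaussian density $\rho$, whose covariance is at least $I/25$ by K1. For a polynomial $\mathcal Q$, write $\mathcal Q^*=\rho^{-1}\mathcal Q(-\partial)\rho$. Integrating by parts conditionally, and then integrating in $\theta$, gives
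$$f(\theta_2)-f(\theta_1)=\frac12\int_{\theta_1}^{\theta_2}E_\theta[F\,\mathcal P^*]\,d\theta. \tag{14}$$
Both sides integrate $F$ against a finite signed measure; finiteness on the right follows from Step 5. We have shown that these two measures have the same Fourier transform. Thus (14) holds for every bounded measurable $F$.

**Step 5: the size of $\mathcal P^*$.** Let $q=(\log s)/(3k)$, so that $2\le q\le n_0\le N\le m$.

Consider a homogeneous polynomial $\mathcal Q(x)=\sum c_{i_1\cdots i_d}x_{i_1}\cdots x_{i_d}$, and let $\|c\|$ be the Euclidean norm of its coefficient array. After whitening $\rho$, the function $\mathcal Q^*$ is a combination of Hermite polynomials of degree $d$, with a coefficient array of norm at most $5^d\|c\|$. Orthogonality of Hermite polynomials and Lemma 7(1) give, conditionally on $(\Xi,W)$,
$$\|\mathcal Q^*\|_{L^q}\le q^{d/2}\sqrt{d!}\,5^d\|c\|. \tag{15}$$

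Expanding $\mathcal P$ in blocks gives at most $C_k$ terms, of two kinds:
$$\text{cycles }\ \mathrm{tr}(B_1\mathcal T\cdots B_j\mathcal T),\ j\ge1;\qquad\text{chains }\ x^\top B_0\mathcal TB_1\cdots\mathcal TB_jx',\ j\ge0.$$
Each $B_l$ is diagonal with bounded entries. Each of $x,x'$ is a column of $\tau$ or of $\Xi$.

Substitute $\mathcal T_{aa'}=m^{-1}\sum_{u=1}^m\zeta_{au}\zeta_{a'u}$. Different choices of the summation indices give different ordered monomials. The coefficient array of a term therefore has norm
$$m^{-j/2}\prod_l\|B_l\|_F. \tag{16}$$
If $x$ is a column of $\Xi$, the factor $\|B_0\|_F$ is replaced by $\|B_0x\|$, and likewise for $x'$. These replacements have $L^{2q}$ norm at most $C\sqrt N$. We distinguish four cases.

*(i) Cycles.* Here (16) is at most $C_k\omega^j\le C_k\omega$.

*(ii) Chains with $j\ge k+1$.* These include all chains that contain a column of $\Xi$. The $L^q$ norm of (16) is at most $C_k\sqrt N\omega^j\le C_k\omega$, because $\sqrt N\omega^k\le C_k$.

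In each remaining chain, both ends are columns of $\tau$. The blocks $B_0,\dots,B_j$ follow a sequence of indices that starts and ends at depth zero, and exactly one block comes from $\dot{\mathbf K}$. Chains with $j=0$ vanish by K2.

Suppose every block had a nonzero source entry. By K3, the sequence would climb to depth $k$ one level at a time, stay there for one step, and return. This requires $j\ge2k$. For $1\le j\le k$, some $B_l$ is therefore supported on target rows, and it satisfies $\|B_l\|_F\le C\sqrt{n_0}$.

*(iii) Chains with $2\le j\le k$.* By the preceding observation, (16) is at most $C_k\sqrt{n_0}\,\omega^j\le C_k\sqrt{n_0}\,\omega^2$.

*(iv) Chains with $j=1$.* For these terms we need a better dependence on $q$ than (15) gives. Let $\eta\in\mathbb R^{N\times2}$ have rows
$$\eta_a=\mathrm{Cov}(U_a\mid\Xi_a)^{-1}\big(U_a-E[U_a\mid\Xi_a]\big).$$
They are independent centered Gaussians with covariance at most $25I$, and they are independent of $G$. For $\mathcal Q=\tau_\alpha^\top B_0\mathcal TB_1\tau_{\alpha'}$, where $\alpha,\alpha'$ label columns, direct differentiation gives
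$$\mathcal Q^*=\frac1m\langle H,GG^\top-mI\rangle,\qquad H=\sigma^{-1}B_0\big(\eta_\alpha\eta_{\alpha'}^\top-E\eta_\alpha\eta_{\alpha'}^\top\big)B_1\sigma^{-1}.$$
Given $H$, Lemma 7(2) and $q\le m$ bound its $L^q$ norm by $C\sqrt{q/m}\,\|H\|_F$. One of $B_0,B_1$ is supported on target rows, so
$$\|H\|_F\le C\big(\|B_0\eta_\alpha\|\|B_1\eta_{\alpha'}\|+\sqrt{n_0}\big).$$
By Cauchy–Schwarz, Lemma 7(3) and $q\le n_0$, the right side has $L^q$ norm at most $C\sqrt{n_0N}$. Hence $\|\mathcal Q^*\|_{L^q}\le C\sqrt{qn_0}\,\omega$.

Apply (15) in cases (i)–(iii) and add case (iv). Since $q^{2k+2}\omega\to0$ as $s\to\infty$, we obtain, uniformly in $\theta$,
$$\|\mathcal P^*\|_{L^q}\le C_k\Big\{\sqrt{qn_0}\,\omega+q^{2k+2}\big(\sqrt{n_0}\,\omega^2+\omega\big)\Big\}\le C_k\sqrt{qn_0}\,\omega+1=:\Upsilon.$$

**Step 6: conclusion.** Since $0\le F\le1$, (14) and Hölder's inequality give $|f'|\le\Upsilon f^{1-1/q}$ almost everywhere. Therefore
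$$f(\theta_*)^{1/q}\le f(0)^{1/q}+\theta_*\Upsilon/q.$$
Choose
$$\theta_*=\min\Big\{\frac18,\ c_k\sqrt{\frac{s\log s}{n_0n_1}}\Big\}. \tag{17}$$
We have $n_0\omega^2/q\le24k\,n_0n_1/(s\log s)$. A sufficiently small $c_k$ thus ensures $\theta_*\Upsilon/q\le1/20+1/16$.

Suppose $\mathbb P_{\pi\setminus i}(\mathcal E)\le3/h$. By (12),
$$f(0)\le3/h+C_k\omega\le s^{-1/(3k)}=e^{-q}.$$
Hence $f(\theta_*)^{1/q}\le e^{-1}+1/20+1/16<1/2$. Using (12) again, $\mathbb P_\pi(\mathcal E)\le2^{-q}+C_k\omega\le1/4$. This proves (7).

Lemma 9 and (10) now give $\mathcal R^*\ge24^{-4k-4}\theta_*^2/(100k)$. Substituting (17) and using $\log s\ge\nu\log p$ proves (b). $\blacksquare$

### Proof of Corollary 4

Suppose both conditions hold. Every subsequence has a further subsequence on which one of the two terms in the minimum tends to zero. If the first does, Theorem 1 gives $\mathcal R^*\to0$. If the second does, Theorem 2 gives $\limsup\mathcal R^*\le Ce^{-ck}$ for every $k$, and again $\mathcal R^*\to0$.

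If the first condition fails, Theorem 3(a) bounds $\mathcal R^*$ away from zero along a subsequence. If the second fails, there are $k\ge2$ and a subsequence on which both terms in the minimum are at least $1/k$. Theorem 3(b) bounds $\mathcal R^*$ away from zero on that subsequence. $\blacksquare$

### Proof of Corollary 5

By Theorem 1, $n_1=s^{1-b+o(1)}$ suffices. By Theorem 2, $n_1=\lceil s^{1-1/k}\rceil$ suffices when $k=\lceil C\log(1/\varepsilon)\rceil$. This proves the upper bound.

For the lower bound, take $k=\lfloor c\log(1/\varepsilon)\rfloor\ge2$, with $c$ small enough that the term $e^{-Ck}$ in Theorem 3(b) exceeds $\varepsilon$. Suppose $n_1\le s^{1-\max\{b,1/k\}-\delta}$ for a fixed $\delta>0$. Then $s\log p/(n_0n_1)\to\infty$, so $\mathcal R^*>\varepsilon$ for large $s$. $\blacksquare$

### Proof of Corollary 6

For (a), thresholding gives $|\widehat{\mathcal S}\triangle\mathcal S|\le4\|\widehat\Delta-\Delta\|_F^2/\kappa^2$. Apply Theorem 2 with $k=\lceil C\log(1/(\kappa\delta))\rceil$.

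For (b), take $k=\lfloor\log(1/\kappa)/20\rfloor\ge2$. The hypothesis with $C=40$ gives $n_1\le s^{1-1/k}$. Extra data can only help, so we may raise both sample sizes to at least $\lceil\log s\rceil$. For large $s$, this preserves $n_1\le s^{1-1/k}$ and $n_0n_1\le s$.

Then (17) gives $\theta_*=1/8$ for large $s$, and (10) gives $\kappa_0\ge24^{-2k-2}/8\ge\kappa$. The nonzero diagonal entries of $\Delta_\pi$ are at least $63/64$. The prior of Step 2 is therefore supported on $\Theta(s,\kappa)$. Lemma 9 gives a worst-case expected error of at least $h/2\ge cs/\log(1/\kappa)$. $\blacksquare$

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Annals of Statistics* 40.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

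Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Annals of Statistics* 49.

Childs, A. M., Kothari, R. and Somma, R. D. (2017). Quantum algorithm for systems of linear equations with exponentially improved dependence on precision. *SIAM Journal on Computing* 46.

Friedlander, M. P. and Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing* 34.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics* 45.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Liu, S., Suzuki, T., Relator, R., Sese, J., Sugiyama, M. and Fukumizu, K. (2017). Support consistency of direct sparse-change learning in Markov networks. *Annals of Statistics* 45.

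Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Yuan, H., Xi, R., Chen, C. and Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika* 104.

Zhao, B., Ma, C. and Kolar, M. (2024). Trans-Glasso: A transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* 101.
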